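# GROWTH OF THE INFORMATION BOUND FOR BANDWIDTH SELECTION IN KERNEL ESTIMATION OF DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In kernel estimation of the $k$th derivative of a density $f$, the smallest asymptotic relative error of a bandwidth selector is $n^{-1/2}B_k(f)$. Wu and Lin (2000) asked how $B_k(f)$ grows with $k$. We determine the growth of $\bar B_k=\max_{j\le k}B_j$, up to polynomial equivalence, for every density that has square integrable derivatives of all orders and a finite absolute moment of some positive order. Let $n_k$ be the sample size that the best kernel estimate of $f^{(k)}$ needs to halve the risk of the zero estimate. Then $\bar B_k$ and $n_k$ are bounded by powers of each other, apart from a constant factor in the index and powers of $k$ and of one scale-free constant of $f$. The exponents depend only on the order of the moment. Among these densities, $\sum k^{-2}\log(1+\bar B_k)$ converges exactly for those with a compactly supported characteristic function, and $\limsup B_k^{1/k}>1$ for all that are not entire or have Gaussian tails. For finite normal mixtures $B_{k+1}^2/B_k^2\to4$. For these and for the symmetric stable, Student and logistic densities, $B_k^2=n_k^{\log4+o(1)}$.

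*Key words and phrases:* Bandwidth selection, characteristic function, density derivatives, information bounds, interpolation inequalities, sample complexity.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ on the line, a symmetric probability density $w$, and the estimate

$$\hat f_h^{(k)}(x)=\frac1{nh^{k+1}}\sum_{i=1}^n w^{(k)}\Big(\frac{x-X_i}{h}\Big)\tag{1.1}$$

of $f^{(k)}$. The bandwidth that minimizes its mean integrated squared error (MISE) depends on $f$ and has to be estimated.

For $k=0$, Hall and Marron (1991) showed that the relative error of a selector cannot be of smaller order than $n^{-1/2}$, and Fan and Marron (1992) found the best constant. Wu and Lin (2000) treated all $k$. Under regularity conditions, the local minimax mean squared relative error is asymptotically at least $B_k^2/n$, where

$$B_k^2=\frac{4(R_{k+2}-1)}{(2k+5)^2},\qquad R_m=\frac{\int f\,\{f^{(2m)}\}^2}{\theta_m^2},\qquad \theta_m=\int\{f^{(m)}\}^2.\tag{1.2}$$

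The selectors of Wu (1997) have this asymptotic variance.

Because $B_k$ is free of $w$, Wu and Lin regarded it as the intrinsic difficulty of the selection problem. They asked whether it grows rapidly with $k$, and expected a general answer to be hard. They computed $B_0,B_1,B_2$ for the fifteen normal mixtures of Marron and Wand (1992), and inferred that the growth is usual but probably moderate.

A separate literature measures how hard a density is to estimate. Watson and Leadbetter (1963) found the best kernel for a given $f$. Davis (1977) showed that a kernel estimate can have MISE of order $n^{-1}$ exactly when the characteristic function has bounded support; see also Ibragimov and Khasminskii (1982) and Chacón, Montanero and Nogales (2007). Wand and Devroye (1993) studied numerical measures of difficulty. We know of no earlier general relation between this kind of difficulty and the sequence $B_k$.

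This paper shows that, for smooth densities with a finite moment, the two kinds of difficulty are polynomially equivalent, uniformly in $k$. The growth of the information bounds can then be classified.

Bounding $B_k$ above is easy. The lower bound is delicate, because the numerator of $R_m$ weights $f^{(2m)}$ by $f$, so a large derivative might hide in the tails or near the zeros of $f$. The nearest results in analysis that we know are the inequalities of Bernis (1996), which bound lower derivatives of $u\ge0$ by integrals such as $\int u(u''')^2$, and the product inequalities of Marbach (2023). These concern a fixed order. Here the constants must not grow even exponentially with the order.

Section 2 states the results, Section 3 notes their limits, and the Appendix contains the proofs.

## 2. Main Results

Let $\psi$ be the characteristic function of $f$. For real $s\ge0$ put

$$\theta_s=\frac1{2\pi}\int|t|^{2s}|\psi(t)|^2dt,$$

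which agrees with (1.2) at the integers. Call $f$ *smooth* if every $\theta_s$ is finite. Write $\bar B_k=\max_{0\le j\le k}B_j$.

To measure the difficulty of estimating $f^{(k)}$, consider all estimates $n^{-1}\sum_iK(x-X_i)$ with $K\in L_2$. They include (1.1) with any bandwidth and any kernel, of any order, for which $w^{(k)}\in L_2$. The zero estimate has MISE $\theta_k$. Define

$$n_k=\min\{n:\ \inf\nolimits_K \mathrm{MISE}\le\theta_k/2\}.$$

Minimizing frequency by frequency, as in Watson and Leadbetter (1963), gives

$$\frac{\inf_K\mathrm{MISE}}{\theta_k}=\int\frac{1-|\psi|^2}{1+(n-1)|\psi|^2}\,d\nu_k,\qquad \nu_k(dt)=\frac{t^{2k}|\psi(t)|^2\,dt}{2\pi\theta_k}.\tag{2.1}$$

One admissible choice is the Fourier integral estimate, which keeps only the frequencies $|t|\le\omega$. For every $s>0$ it satisfies

$$\mathrm{MISE}\le\theta_{k+s}\,\omega^{-2s}+\omega^{2k+1}/(\pi n).\tag{2.2}$$

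For $0<q\le1$ let

$$Q=\max\Big\{2,\ \theta_1^{1/3}\min_a\big(E|X_1-a|^q\big)^{1/q}\Big\}.$$

The quantities $B_k$, $n_k$ and $Q$ are invariant under changes of location and scale. The first theorem compares tuning with estimation.

**Theorem 1.** *For each $0<q\le1$ there is an integer $C$, depending only on $q$, such that for every smooth density with $E|X_1|^q<\infty$ and every $k\ge1$,*

$$\bar B_k\le(Q\,n_{2k+4})^C,\tag{2.3}$$

$$n_k\le\{kQ(1+\bar B_{Ck})\}^C.\tag{2.4}$$

The inequalities are not asymptotic, and $Q$ involves no derivative beyond the first. The substantial one is (2.4). It says that if the bandwidth of an ordinary nonnegative kernel is easy to select for the first $Ck$ derivatives, then $f^{(k)}$ is easy to estimate.

The next theorem classifies the possible kinds of growth.

**Theorem 2.** *Let $f$ be smooth with $E|X_1|^q<\infty$, where $0<q\le1$, and put $b=\limsup k^{-1}\log(1+B_k)$. There is a constant $C$, depending only on $q$, for which the following hold.*

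*(i) $b/C\le\limsup k^{-1}\log n_k\le Cb$. Also, $B_k$ is bounded by a polynomial in $k$ if and only if $n_k$ is.*

*(ii) $\sum_{k\ge1}k^{-2}\log(1+\bar B_k)<\infty$ if and only if $\psi$ has bounded support.*

*(iii) If $Cb<\beta<\infty$, a Fourier integral estimate of $f$ has MISE $O\{n^{-1}(\log n)^\beta\}$.*

*(iv) $b\ge1/C$ if $f$ is not the restriction of an entire function, or if $f(x)=O(e^{-ax^2})$ for some $a>0$.*

By Davis's theorem, the series in (ii) converges exactly when a kernel estimate of $f$ can attain the parametric rate. In particular, polynomial growth of $B_k$ forces $\psi$ to have bounded support. Part (iv) covers every smooth density with compact support.

For the standard families the growth can be found precisely, and without taking a maximum.

**Theorem 3.** *(i) If $f$ is a finite mixture of normal densities, then $k^24^{-k}B_k^2$ is bounded away from $0$ and $\infty$ for large $k$, and*

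$$B_{k+1}^2/B_k^2\to4,\qquad \log n_k\sim k.$$

*For a normal density, $B_k^2\sim4^{k+3}/\{\sqrt2\,(2k+5)^2\}$.*

*(ii) If $\psi\ge0$ and $-\log\psi(t)\sim a|t|^\alpha$ as $|t|\to\infty$, with $a,\alpha>0$, then*

$$\log B_k^2\sim(4k/\alpha)\log2,\qquad \log n_k\sim2k/\alpha.$$

*In both cases $B_k^2=n_k^{\log4+o(1)}$.*

Part (ii) includes the symmetric stable densities. It also includes the Student and logistic densities, for which $B_k^2=16^{k+o(k)}$. The exponent $\log4\approx1.39$ is the same for all of these families.

The ratios $B_{k+1}^2/B_k^2$ tabulated by Wu and Lin lie between 0.97 and 2.86. By part (i), they tend to 4 for all fifteen densities. For the normal density our formula gives $1.345$, $1.922$ and $2.990$ for $B_0,B_1,B_2$, against the tabulated $1.300$, $1.911$ and $2.993$.

**Remark 1.** For a fixed order, such as $k=1$ or $2$, one information bound is enough. The proof of Theorem 1 also shows that $n_k\le\{kQ(1+B_k)\}^{Ck^2}$.

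**Remark 2.** The moment condition cannot be dropped from Theorem 2(ii). Let $\phi$ be the density with characteristic function $(1-|t|)_+$, let $L_j=\exp(2^j)$, and take

$$f(x)=\sum_{j\ge1}2^{-j}L_j^{-1}\phi(x/L_j)\{1+\cos(e^jx)\}.$$

Here $\psi$ is nonnegative and has unbounded support. Put $u_j=e^{2mj}/L_j$ and $u=\max_j u_j$.

The term $u_je^{2m/L_j}$ is at most $e^2u_j$ if $L_j\ge m$, and at most $u_{j+1}$ otherwise. Therefore

$$\|f^{(2m)}\|_\infty\le\sum_j2^{-j}u_je^{2m/L_j}\le e^2u.$$

The maximizing index has $2^j\le4m$, so $\theta_m\ge c\,m^{-2}u$. Hence $R_m=O(m^4)$ and $B_k=O(k)$.

**Remark 3.** The information bound for the relative error in estimating $\theta_m$ is $4(R_m-1)$ (Bickel and Ritov (1988)). For a kernel of order $r$, the asymptotically optimal bandwidth is a known multiple of $(n\theta_{k+r})^{-1/(2k+2r+1)}$, so its bound is $B_{k+r-2}^2$. The theorems therefore also describe the cost of raising the order of the kernel, even when $k=0$.

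## 3. Concluding Remarks

The constants $B_k$ describe the tuning of a nonnegative kernel, whose rate of convergence is the same for all smooth densities. Under a moment condition, they nevertheless determine the sample sizes $n_k$ up to polynomial equivalence, and they decide whether the parametric rate is attainable. This gives a precise sense in which they are intrinsic.

We have not found the best exponents in Theorem 1. We do not know whether $\bar B_{Ck}$ in (2.4) can be replaced by the single term $B_{Ck}$ for every $f$. Finally, each $B_k$ is defined by a limit in $n$ with $k$ fixed, and we make no claim about selectors whose order grows with $n$.

## Appendix. Proofs

Except in the proof of Theorem 3, we choose location and scale so that $\theta_1=1$ and $E|X_1|^q\le Q^q$. Since $2f(x)^{3/2}\le\frac32\int f^{1/2}|f'|\le\frac32$, we have $f\le1$ and $\theta_0\le1$. For $s>0$ define

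$$T_s=\theta_s^{1/(2s)},\qquad \Lambda_s=\log(\theta_{2s}/\theta_s^2)=4s\log(T_{2s}/T_s).$$

The function $\log\theta_s$ is convex. Hence $T_s$ and $\Lambda_s$ are nondecreasing, with $T_1=1$ and $\Lambda_s\ge0$. As $f\le1$,

$$R_m\le e^{\Lambda_m}.\tag{A.1}$$

The main task is a converse to (A.1), which we obtain through six lemmas. In them, $J\ge2$ is an integer and $\lambda\ge1$ is a number such that

$$J\le e^\lambda,\qquad E|X_1|^q\le e^\lambda,\qquad R_j\le e^\lambda\quad(2\le j\le J).\tag{A.2}$$

The letters $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line. Markov's inequality gives $\Pr(|X_1|>x)\le e^\lambda x^{-q}$. With the Cauchy–Schwarz inequality this yields $\theta_0\ge e^{-C\lambda}$.

The first lemma is an inequality of Cramér–Rao type. It says that a small $R_m$ prevents $f$ from having a much smoother neighbor in chi-squared distance.

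**Lemma 1.** *Let $g$ have $m$ weak derivatives in $L_2$ and vanish where $f$ does. If $\int(f-g)^2/f<1/(4R_m)$, then $\|g^{(m)}\|_2>\frac12T_m^m$.*

Constructing such a neighbor gives a first, rough bound.

**Lemma 2.** *For $1\le r\le s\le J$,*

$$\log(T_s/T_r)\le\log(s/r)+C(1+\lambda/r).\tag{A.3}$$

*In particular $T_J\le e^{C\lambda}$.*

This suffices when $\lambda\ge cJ$. For smaller $\lambda$ we pass to a band-limited approximation and bound its derivatives pointwise.

**Lemma 3.** *There is an integer $A\ge16$, depending only on $q$, with the following property. Let $m$ be an integer with $\lambda\le m\le J/A$, and set*

$$\omega=eT_{Am},\qquad P(z)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{-itz}\psi(t)\,dt.$$

*Then $\omega\le CT_m$. For integers $0\le j\le4m$,*

$$\max\{\|(f-P)^{(j)}\|_2,\|(f-P)^{(j)}\|_\infty\}\le e^{-Am/4}\theta_{j/2},\qquad \|P^{(j)}\|_2^2\ge\theta_j/2.\tag{A.4}$$

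*For integers $0\le j\le m$ and complex $z$,*

$$\|f^{1/2}P^{(j)}\|_2\le e^{C\lambda}\theta_{j/2}\quad(j\text{ even}),\tag{A.5}$$

$$|P(z)|^{3/4}|P^{(j)}(z)|\le e^{C\lambda+2\omega|\mathrm{Im}\,z|}\,\theta_{j/2}.\tag{A.6}$$

The next lemma shows that $T_j$ cannot grow linearly over a long range.

**Lemma 4.** *There is $c_0\in(0,1)$, depending only on $q$, such that for each integer $m$ with $\lambda/c_0\le m\le J/A$, some integer $j\in[c_0m,m]$ satisfies $T_j/j>1.1\,T_m/m$.*

The next lemma reverses Hölder's inequality for the spectrum of $P$.

**Lemma 5.** *In the setting of Lemma 3, let $\Theta(y)=(2\pi)^{-1}\int_{-\omega}^{\omega}e^{|t|y}|\psi(t)|^2dt$ and $\gamma=1.08$. Then*

$$\Theta(\gamma y)\le e^{C\lambda}\Theta(y)^\gamma,\qquad 0<y\le m/(9\omega).$$

Together these give the converse to (A.1).

**Lemma 6.** *$\Lambda_k\le C\lambda$ for all integers $1\le k\le cJ$.*

Three standard facts are used in the proofs.

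* **Bernstein's inequalities** (Boas (1954)). Let $h$ be entire of exponential type at most $\omega$ and bounded on the line. Then $\|h'\|_p\le\omega\|h\|_p$ for $p=2,\infty$, and $|h(z)|\le e^{\omega|\mathrm{Im}\,z|}\|h\|_\infty$.
* **Glaeser's (1963) inequality.** If $u\ge0$ on the line, then $(u')^2\le2\|u''\|_\infty u$.
* **Cutoff functions** (Hörmander (1990), Section 1.3). Let $\rho_{m,\ell}$ be the $m$-fold convolution of the uniform density on $[-\ell/(2m),\ell/(2m)]$. It is supported in $[-\ell/2,\ell/2]$, and for any measurable set $S$,

$$\|(1_S*\rho_{m,\ell})^{(i)}\|_\infty\le(2m/\ell)^i,\qquad 0\le i\le m.\tag{A.7}$$

**Proof of Lemma 1.** Integration by parts and the Cauchy–Schwarz inequality give

$$\theta_m-\int g^{(m)}f^{(m)}=(-1)^m\int(f-g)f^{(2m)}\le\theta_m\Big\{R_m\int\frac{(f-g)^2}{f}\Big\}^{1/2}<\frac{\theta_m}2.$$

Hence $\|g^{(m)}\|_2\,\theta_m^{1/2}>\theta_m/2$.

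**Proof of Lemma 2.** By monotonicity it suffices to treat integers $r=d<s=M$. Of the bounds on $R_j$, we shall use only $R_M\le e^\lambda$.

We claim that on any compact interval $I$ there is a polynomial $p$ of degree less than $d$ with

$$|p|\le d\,f\ \text{ on }I,\qquad \|f-p\|_{L_2(I)}\le\frac{|I|^d}{(d-1)!}\|f^{(d)}\|_{L_2(I)}.\tag{A.8}$$

To see this we interpolate at weighted Fekete points (see Saff and Totik (1997)). Let $f_\epsilon=f+\epsilon$, and choose $z_1,\dots,z_d\in I$ to maximize

$$\prod_{i<j}|z_i-z_j|\Big/\prod_if_\epsilon(z_i).$$

Replacing $z_i$ by $x\in I$ cannot increase this quotient. So the Lagrange basis polynomials $l_i$ satisfy $|l_i(x)|f_\epsilon(z_i)\le f_\epsilon(x)$, and the interpolant $p$ of $f_\epsilon$ satisfies $|p|\le d\,f_\epsilon$.

By Rolle's theorem, $(f_\epsilon-p)^{(d-1)}$ has a zero in $I$, so it is bounded there by $\int_I|f^{(d)}|$. The remainder formula for $d-1$ of the nodes then gives

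$$|f_\epsilon-p|\le\frac{|I|^{d-1}}{(d-1)!}\int_I|f^{(d)}|\quad\text{on }I.$$

Letting $\epsilon\to0$ along a subsequence on which $p$ converges proves (A.8).

Now let $\ell=(d/T_d)e^{-K(1+\lambda/d)}$, with $K\ge3$ to be chosen. Partition the line into intervals $I_i$ of length $\ell$. The functions $\chi_i=1_{I_i}*\rho_{M,\ell}$ sum to one and are supported in the concentric intervals $I_i^*$ of length $2\ell$. Let $p_i$ satisfy (A.8) on $I_i^*$, and put $g=\sum_i\chi_ip_i$. Then $|f-g|\le(d+1)f$, and

$$\|f-g\|_2\le\sqrt2\,(2\ell T_d)^d/(d-1)!\le e^{-K\lambda}.$$

Since $d+1\le e^\lambda$, for every $x_0>0$ we have

$$\int\frac{(f-g)^2}f\le e^\lambda\int|f-g|\le e^\lambda(2x_0)^{1/2}e^{-K\lambda}+e^{3\lambda}x_0^{-q}.$$

Take $x_0=e^{7\lambda/q}$, and then $K=K(q)$ so large that the right side is below $e^{-\lambda}/4$. Lemma 1 gives $T_M^M<2\|g^{(M)}\|_2$.

Expanding $p_i$ in Legendre polynomials and using Cauchy's estimate shows that

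$$\|p_i^{(j)}\|_{L_2(I_i^*)}\le C^dj!\,\ell^{-j}\|p_i\|_{L_2(I_i^*)}.$$

We also have $|p_i|\le d\,f$ on $I_i^*$ and $\|f\|_2\le1$. Leibniz's rule and (A.7) therefore give $\|g^{(M)}\|_2\le(CM/\ell)^M$. Thus $T_M\le CM/\ell$, which is (A.3). The last assertion follows on taking $r=1$.

**Proof of Lemma 3.** Until $A$ is fixed, the constants do not depend on it. Lemma 2 gives $\omega\le e^{C\lambda}$. Convexity gives $\theta_{1/2}\ge\theta_1^2/\theta_{3/2}\ge e^{-C\lambda}$. For $0\le s\le m$ it also gives

$$\frac{\theta_{s+1/2}}{\theta_s}\ge\frac{\theta_{1/2}}{\theta_0}\ge e^{-C\lambda},\qquad \frac{\theta_{s+1}}{\theta_s}\le\Big(\frac{\theta_{2m}}{\theta_m}\Big)^{1/m}\le e^{C\lambda}.\tag{A.9}$$

For $2\le j\le4m$, Lemma 2 shows that

$$\log(\omega^j/\theta_{j/2})=j\log(\omega/T_{j/2})\le j\log(2Am/j)+Cj+C\lambda\le Cm\log A.$$

For $j=0,1$ the left side is at most $C\lambda$. So we can fix $A$ such that

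$$\omega\le e^{Am},\qquad \omega^j\le e^{Am/4}\theta_{j/2}\quad(0\le j\le4m).\tag{A.10}$$

Lemma 2 then also gives $\omega\le CT_m$.

By Parseval's identity, $\|(f-P)^{(j)}\|_2\le\omega^je^{-Am}$ for $j\le Am$. The inequality $\|h\|_\infty^2\le\|h\|_2\|h'\|_2$ then gives $\|(f-P)^{(j)}\|_\infty\le\omega^je^{-Am/2}$ for $j\le4m$. With (A.10) this proves the first part of (A.4). The second part follows because $\theta_{j/2}^2\le\theta_0\theta_j\le\theta_j$.

Put $\eta=e^{-Am/2}$ and $u=P+2\eta$. Then $\max(f,|P|)\le u\le f+3\eta\le2$.

For even $j\le m+2$ we have $\|f^{1/2}f^{(j)}\|_2\le e^{C\lambda}\theta_{j/2}$. This is (A.2) when $j\ge4$, and it follows from $\theta_j\le e^{C\lambda}$ when $j=0,2$. Also $\eta^{1/2}\|f^{(j)}\|_2\le\eta^{1/2}\omega^j\le\theta_{j/2}$. With (A.4), these bounds give

$$\|u^{1/2}P^{(j)}\|_2\le e^{C\lambda}\theta_{j/2},\qquad j\le m+2\text{ even},$$

which contains (A.5).

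Odd orders need a further step. Let $g=P^{(j)}$ with $j\le m$ even. By (A.9), both $\|u^{1/2}g\|_2$ and $\|u^{1/2}g''\|_2$ are at most $W=e^{C\lambda}\theta_{j/2}$. The inequalities of Bernstein and Glaeser give $|u'|\le2\omega u^{1/2}$. The functions $ug$ and $u'g$ have type at most $2\omega$, and

$$u'g'=(ug)''-(u'g)'-ug''.$$

Hence $\|u'g'\|_2\le C\omega^2W$. Integrating by parts,

$$\int u^{3/2}(g')^2=-\int u^{3/2}gg''-\frac32\int(u^{1/2}g)(u'g')\le C\omega^2W^2.$$

Using (A.9) again, we obtain $\int|P|^{3/2}\{P^{(j)}\}^2\le e^{C\lambda}\theta_{j/2}^2$ for every $j\le m$, even or odd.

Finally, $h=P^3\{P^{(j)}\}^4$ has type at most $7\omega$. By Bernstein's inequality, $|h|\ge\|h\|_\infty/2$ on an interval of length $1/(7\omega)$. Thus

$$\|h\|_\infty^{1/2}\le C\omega\int|h|^{1/2}\le e^{C\lambda}\theta_{j/2}^2.$$

The bound $|h(z)|\le e^{7\omega|\mathrm{Im}\,z|}\|h\|_\infty$ now gives (A.6).

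**Proof of Lemma 4.** We take $c_0\le1/11$, so that $m\ge11$. The constants in this proof do not depend on $c_0$. Suppose that no such $j$ exists. Put $y=m/T_m$ and $\mu=c_0m\ge\lambda$, and let $P$ and $\omega$ be as in Lemma 3.

The supposition gives $T_{m/2}\le T_{\lceil m/2\rceil}\le0.6\,T_m$. It also gives $T_j\le C(j+\mu)/y$ for $1\le j\le m$. Since $\omega\le Cm/y$, it follows that for all $j\ge0$,

$$\|P^{(j)}\|_\infty\le\omega^{1/2}\|P^{(j)}\|_2\le\omega^{1/2}\{C(j+\mu)/y\}^j.$$

Sum the Taylor series, using $(j+\mu)^j/j!\le e^{j+\mu}$. This yields constants $c_1,C_1$ such that $|P(z)|\le e^{C_1\mu}$ for $|\mathrm{Im}\,z|\le c_1y$. Hence $v=C_1\mu-\log|P|$ is nonnegative and superharmonic in that strip.

Choose $C_2$ so that the set

$$S=\{x:\ |x|\le e^{C_2\lambda},\ f(x)\ge e^{-2C_2\lambda}\}$$

satisfies $\int_{S^c}f<e^{-\lambda}/4$. If $c_0$ is small, (A.4) gives $|P|\ge f/2$ on $S$. So $v\le C\mu$ on $S$.

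Fix $0<\delta<c_1/4$. For real $x$, let $\bar v(x)$ be the area mean of $v$ over the disc with center $x$ and radius $\delta y$. Means of a superharmonic function over concentric discs decrease with the radius. Therefore $\bar v\le v$, and, since $v\ge0$,

$$\bar v(x')\le4\bar v(x)\quad\text{whenever }|x'-x|\le\delta y.$$

Thus $\bar v\le C_\delta\mu$ within distance $20y$ of $S$, where $C_\delta$ depends only on $\delta$ and $q$.

Now average the logarithm of (A.6) over the same disc. Since $\log|P^{(j)}|$ is subharmonic and $-\log|P|\le v$, we get

$$\log|P^{(j)}(x)|\le\log\theta_{j/2}+C\lambda+2\omega\delta y+\tfrac34\bar v(x).$$

We have $\theta_{j/2}\le T_{m/2}^j$ for $j\le m$. With (A.4), it follows that within distance $20y$ of $S$,

$$|f^{(j)}(x)|\le(0.6\,T_m)^j\exp(C\delta m+C_\delta\mu),\qquad 0\le j\le m.$$

Let $S'$ be the $10y$-neighborhood of $S$, and let $\chi=1_{S'}*\rho_{m,20y}$. Then $\chi=1$ on $S$, and $\chi=0$ beyond distance $20y$ from $S$. By (A.7), $|\chi^{(i)}|\le(0.1\,T_m)^i$. Since $y\le m\le e^\lambda$, the support of $\chi$ has measure at most $e^{C\lambda}$. Leibniz's rule gives

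$$\|(\chi f)^{(m)}\|_2\le(0.7\,T_m)^m\exp(C\delta m+C_\delta c_0m).$$

Choose first $\delta$ and then $c_0$ so small that this is at most $(0.8\,T_m)^m\le T_m^m/2$. On the other hand,

$$\int(f-\chi f)^2/f\le\int_{S^c}f<1/(4R_m).$$

This contradicts Lemma 1.

**Proof of Lemma 5.** Let $0<y\le m/(8\omega)$ and $G(x)=\mathrm{Re}\,P(x+iy)$. By (A.4), $\Theta(y)\ge\theta_0/2\ge e^{-C\lambda}$.

The frequencies $|t|>\omega$ contribute at most $\omega^je^{-2Am}$ to $\theta_{j/2}$ when $j\le m$. Therefore

$$\sum_{j\le m}\theta_{j/2}\frac{y^j}{j!}\le\Theta(y)+1,\qquad \sum_{j>m}\frac{(\omega y)^j}{j!}\le\sum_{j>m}\Big(\frac e8\Big)^j\le1.$$

Expand $P(x+iy)$ in powers of $y$, noting that $G$ contains only the even terms. For $j\le m$ use (A.5) and (A.6). For $j>m$ use $\|P^{(j)}\|_p\le2\omega^j$, $p=2,\infty$. This gives

$$|P(x)|^{3/4}|P(x+iy)|\le e^{C\lambda}\Theta(y),\qquad \|f^{1/2}G\|_2\le e^{C\lambda}\Theta(y).\tag{A.11}$$

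We first bound $P$ above at height $\tau y$, where $\tau=\gamma/2=0.54$. The function $P$ is bounded in the strip $0\le\mathrm{Im}\,z\le y$, and $\log|P|$ is subharmonic. Hence

$$\log|P(x+i\tau y)|\le\int\kappa_-(x-s)\log|P(s)|\,ds+\int\kappa_+(x-s)\log|P(s+iy)|\,ds.$$

Here

$$\kappa_\pm(x)=\frac{\sin\pi\tau}{2y\{\cosh(\pi x/y)\pm\cos\pi\tau\}}$$

are the Poisson kernels of the strip (Widder (1961)), with $\int\kappa_+=\tau$ and $\int\kappa_-=1-\tau$.

Since $-1/7<\cos\pi\tau<0$, we have $\kappa_-\ge\frac34\kappa_+$ everywhere. Substitute the first bound of (A.11) into the second integral. Then $\log|P(s)|$, which is at most $\log2$, carries the nonnegative weight $\kappa_--\frac34\kappa_+$. Therefore

$$\sup_x|P(x+i\gamma y/2)|^2\le e^{C\lambda}\Theta(y)^\gamma.\tag{A.12}$$

Next we bound $P$ below at height $y/2$. Let $H(z)=P(z+iy/2)P(z-iy/2)$. On the real line $H(x)=|P(x+iy/2)|^2$, and by Parseval's identity $\int H\ge\Theta(y)/2$. Also

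$$H(x+iy/2)+H(x-iy/2)=2P(x)G(x).$$

Taking Fourier transforms shows that $H=\kappa*(PG)$, where $\kappa(x)=y^{-1}\mathrm{sech}(\pi x/y)$ is a probability density.

By (A.4), $\|f-P\|_2\|G\|_2\le e^{-Am/4+m/8}\theta_0\le\Theta(y)/10$. With (A.11), this gives $\|PG\|_1\le e^{C\lambda}\Theta(y)$ and

$$\int_{|x|>x_0}|PG|\le\Pr(|X_1|>x_0)^{1/2}e^{C\lambda}\Theta(y)+\Theta(y)/10.$$

Since $y\le e^\lambda$, we can choose $x_0\le e^{C\lambda}$ so that

$$\int_{|x|>2x_0}H\le\int_{|x|>x_0}|PG|+\|PG\|_1\int_{|x|>x_0}\kappa\le\Theta(y)/4.$$

It follows that

$$\sup_x|P(x+iy/2)|^2\ge\Theta(y)/(16x_0)\ge e^{-C\lambda}\Theta(y).\tag{A.13}$$

If $y\le m/(9\omega)$, then (A.13) applies with $\gamma y$ in place of $y$. Comparing it with (A.12) proves the lemma.

**Proof of Lemma 6.** Let $m=\lfloor J/A\rfloor$, and let $N$ be an integer, depending only on $q$, to be chosen below. It suffices to treat $k\le c_0^Nm$. If $\lambda\ge c_0^Nm$, then Lemma 2 gives $\Lambda_k\le C(k+\lambda)\le C\lambda$.

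Suppose instead that $\lambda<c_0^Nm$. Applying Lemma 4 $N$ times produces an integer $l\in[c_0^Nm,m]$ with $T_l/l\ge1.1^N\,T_m/m$. Let $P$, $\omega$ and $\Theta$ correspond to $m$, and put $y=m/(9\omega)$. Since $\omega\le CT_m$, we can fix $N$ so that $yT_l/l\ge50$. By (A.4),

$$\Theta(y)\ge\|P^{(l)}\|_2^2\,\frac{y^{2l}}{(2l)!}\ge\frac12\,25^{2l}\ge2e^{4l}.$$

Define $t_0$ by $e^{t_0y}=\Theta(y)/2$, so that $t_0y\ge4l$. Let $\varpi$ be the measure $(2\pi)^{-1}|\psi(t)|^2dt$ on $[-\omega,\omega]$. Its total mass is at most one. By Hölder's inequality,

$$\frac{\Theta(y)}2\le\int_{|t|>t_0}e^{|t|y}d\varpi\le\Theta(\gamma y)^{1/\gamma}\,\varpi(|t|>t_0)^{1-1/\gamma}.$$

Lemma 5 now gives $\varpi(|t|>t_0)\ge e^{-C\lambda}$. Hence $\theta_l\ge e^{-C\lambda}t_0^{2l}$.

For $|t|\ge t_0$ we have $(|t|/t_0)^{4l}\le e^{(|t|-t_0)y}$. So, by (A.4),

$$\theta_{2l}\le2\int t^{4l}d\varpi\le2t_0^{4l}\{1+e^{-t_0y}\Theta(y)\}=6t_0^{4l}.$$

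Thus $\Lambda_k\le\Lambda_l\le C\lambda$.

**Proof of Theorem 1.** We first prove (2.4). Take $J=C_3k$, where the integer $C_3\ge2$ is large enough for Lemma 6 to apply to $k$. By (1.2), condition (A.2) holds with $\lambda=2\log\{2JQ(1+\bar B_J)\}$. Since $Q\ge2$, Lemmas 2 and 6 give

$$\max(\Lambda_k,\log T_{2k})\le C\log\{kQ(1+\bar B_{C_3k})\}.\tag{A.14}$$

In (2.2) take $s=k$ and $\omega^{2k}=4\theta_{2k}/\theta_k$, so that $\omega\le2T_{2k}^2$. Then

$$\mathrm{MISE}/\theta_k\le\tfrac14+4e^{\Lambda_k}\omega/(\pi n).$$

Hence $n_k\le1+11e^{\Lambda_k}T_{2k}^2$, and (2.4) follows.

For Remark 1, the proof of Lemma 2 with $d=1$ and $M=k+2$ gives $T_{k+2}\le\{kQ(1+B_k)\}^C$. Now use (2.2) with $s=1$ and $\omega^2=4\theta_{k+1}/\theta_k\le4T_{k+2}^{2k+2}$.

To prove (2.3), let $m=k+2$ and $n=n_{2m}$. Let $t_*$ be the largest $t$ with $|\psi(t)|^2\ge1/(4n)$. The integrand in (2.1) is at least $3/5$ for $|t|>t_*$. So $\nu_{2m}([-t_*,t_*])\ge1/6$, and hence $\theta_{2m}\le6t_*^{4m}$.

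On the other hand, $|\psi(t+s)-\psi(t)|\le2(Q|s|)^q$. Therefore $|\psi|^2\ge1/(16n)$ on $[t_*,t_*+\delta]$, where $\delta=Q^{-1}(8\sqrt n)^{-1/q}$. This gives $\theta_m\ge t_*^{2m}\delta/(16\pi n)$. By (1.2), (A.1) and the monotonicity of $\Lambda_s$,

$$\bar B_k^2\le e^{\Lambda_{k+2}}\le CQ^2n^{2+1/q}.\tag{A.15}$$

**Proof of Theorem 2.** Replacing $B_k$ by $\bar B_k$ changes neither $b$ nor the property of polynomial growth. So (i) follows from Theorem 1.

For the other parts we use the identity

$$\log T_{2^i}=\sum_{j=0}^{i-1}2^{-j-2}\Lambda_{2^j}.\tag{A.16}$$

As $s\to\infty$, $T_s$ increases to $\sup\{t:\psi(t)\ne0\}$. By (A.16) and Cauchy's condensation test, this limit is finite if and only if $\sum k^{-2}\Lambda_k<\infty$. By (A.14) and (A.15), the last condition is equivalent to convergence of the series in (ii).

From (A.14) and (A.16) we also get $\limsup\log T_m/\log m\le Cb$. Thus if $\beta>Cb$, then $T_m\le m^\beta$ for large $m$. Applying (2.2) with $k=0$, $s=m=\lceil\log n\rceil$ and $\omega=eT_m$ proves (iii).

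For (iv), suppose that $Cb<\beta<1/2$. For large $s$, take $m=\lfloor(s/e)^{1/\beta}\rfloor$. Then

$$\int_{|t|>s}|\psi|^2\le2\pi(T_m/s)^{2m}\le2\pi e^{-2m}.$$

Since $\psi$ is Hölder continuous, it follows that $\psi(t)=O(e^{-a't^2})$ for every $a'>0$. So $f$ is entire. Hardy's (1933) theorem states that $f(x)=O(e^{-ax^2})$ and $\psi(t)=O(e^{-a't^2})$ with $aa'>1/4$ force $f=0$. Hence $f$ satisfies no Gaussian bound. Either hypothesis in (iv) therefore implies $Cb\ge1/2$.

**Proof of Theorem 3.** We use the following consequence of (2.1). If $-k^{-1}\log|\psi|^2$ tends to a constant $r>0$ in $\nu_k$-probability, then $\log n_k\sim rk$.

(i) Rescale so that the smallest component variance is one. Let the components with this variance have weights $p_l$ and distinct means $\xi_l$. Then

$$\psi(t)=e^{-t^2/2}\{a(t)+o(1)\}\quad(|t|\to\infty),\qquad a(t)=\sum_lp_le^{i\xi_lt}.$$

Put $c_j=(j/e)^{j/2}$. At $t=\sqrt j+s>0$, the function $c_j^{-1}t^je^{-t^2/2}$ is at most $e^{-s^2/2}$, and it tends to $e^{-s^2}$ as $j\to\infty$. Dominated convergence and Parseval's identity give, in $L_2$,

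$$c_j^{-1}f^{(j)}(x)=2\,\mathrm{Re}\{(-i)^je^{-i\sqrt j\,x}F_{\sqrt j}(x)\}+o(1),$$

where

$$F_\zeta(x)=\frac1{2\sqrt\pi}\sum_lp_le^{i\xi_l\zeta}e^{-(x-\xi_l)^2/4}.$$

The functions $e^{-(x-\xi_l)^2/4}$ are linearly independent. So $\int|F_\zeta|^2$ and $\int f|F_\zeta|^2$ are bounded away from $0$ and $\infty$. Both are Lipschitz in $\zeta$. By the Riemann–Lebesgue lemma and the identity $c_{2m}^2=4^mc_m^4$,

$$R_m=\{1+o(1)\}\,\frac{4^m}2\cdot\frac{\int f|F_{\sqrt{2m}}|^2}{\big(\int|F_{\sqrt m}|^2\big)^2}.$$

Since $\sqrt{m+1}-\sqrt m\to0$, the first two assertions about $B_k$ follow. For the standard normal density the last fraction equals $\sqrt2$, which gives the stated formula.

Under $\nu_k$, the density of $|t|-\sqrt k$ is, up to $o(1)$ in $L_1$, proportional to $e^{-2s^2}|a(\sqrt k+s)|^2$. The normalizing constant is bounded away from $0$ and $\infty$. Hence $|t|-\sqrt k$ and $\log|a(t)|$ are bounded in $\nu_k$-probability, and $r=1$.

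(ii) By Laplace's method, for $p=1,2$,

$$\log\int|t|^j\psi(t)^p\,dt=\frac j\alpha\log\frac j{epa\alpha}+o(j).\tag{A.17}$$

The same method shows that $|t|^\alpha/k\to1/(a\alpha)$ in $\nu_k$-probability. So $r=2/\alpha$.

Since $\psi\ge0$, we have $f(0)>0$, and (A.17) gives

$$|f^{(2m)}(0)|=e^{o(m)}\theta_{2m}^{1/2},\qquad \|f^{(2m+1)}\|_\infty\le e^{o(m)}|f^{(2m)}(0)|.$$

So on an interval of length $e^{-o(m)}$ about the origin, both $f$ and $|f^{(2m)}|$ exceed half their values at $0$. Together with the bound $\int f\{f^{(2m)}\}^2\le\|f\|_\infty\theta_{2m}$, this yields

$$R_m=e^{o(m)}\theta_{2m}/\theta_m^2=2^{4m/\alpha+o(m)}.$$

In both (i) and (ii), $\log B_k^2/\log n_k\to\log4$. This proves the theorem.
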